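\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\begin{document}

\title{Balancing Global and Local Updates in Federated Learning: A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), a limited budget of time and energy has to be divided between local training and global aggregation. Yan, Li, Zhang and He base this division on their main theorem, which asserts that the optimality gap after $T$ local trainings is $O(1/T)$ for a fixed learning rate and aggregation period. In this paper, we show that this theorem is false, so that it has no proof at full strength, simpler or otherwise. Two users with scalar Huber losses satisfy all of its assumptions, and their gap equals $1/4$ after every aggregation. We then give a short proof of a corrected closed-form bound for the same final model. For a specified range of learning rates, its first term is tight up to a constant and its second up to a logarithmic factor. We also correct the accompanying formula for the optimal numbers of local trainings and aggregations, by an argument that needs no Lagrange multipliers.
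\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) lets wireless devices fit a common model while their data stay where they were collected. In the FedAvg algorithm \cite{mcmahan}, each user takes $\tau$ gradient steps on its own loss, and a base station (BS) averages the results. A large $\tau$ saves communication, but it allows users with different data to move apart. Choosing $\tau$ therefore calls for a bound on the loss that accounts for both effects.

The work closest to ours falls into two groups: 1) convergence analysis of FedAvg, and 2) the use of such analysis to allocate resources. In the first group, bounds for an average of the iterates on smooth convex losses were obtained in \cite{woodworth}, and a compact proof is presented in \cite[Sec.~6.1]{guide}. Lower bounds were given in \cite{scaffold,woodworth,glasgow}, and sharper rates under bounded second-order heterogeneity in \cite{patel}. It is also well known that a fixed point of FedAvg need not minimize the global loss \cite{pathak}.

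In the second group, Wang \emph{et al.} \cite{wang} bounded the loss of the best aggregated model and adapted $\tau$ accordingly. Their bound grows exponentially with $\tau$ and contains a constant that depends on the whole trajectory. Yan, Li, Zhang and He \cite{yan} stated a closed-form bound for the final model (their Theorem~3) and derived a closed-form schedule from it (their Theorem~4).

However, the bound of \cite{yan} tends to zero for every fixed $\tau$, which is incompatible with the fixed points just mentioned. We therefore cannot offer a simpler proof of it. We disprove it and prove a different statement in its place. The contributions are as follows.

\begin{itemize}
\item We give a counterexample to \cite[Theorem~3]{yan} that takes four gradient steps to check, and we locate the errors in the original proof.
\item We prove a closed-form bound for the final model from a single one-step inequality. It is quadratic in $\tau$, has no trajectory-dependent constant, and needs no bound on the size of the gradients. Both of its terms are shown to be necessary.
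\item We show that \cite[Theorem~4]{yan} can return an infeasible schedule, and we solve the same optimization problem by eliminating one variable.
\end{itemize}

The techniques are not new. Separating one-step progress from user drift follows \cite{woodworth,guide}, and the comparison with centralized gradient descent follows \cite{wang}. The passage from averages to the final iterate is the argument of Shamir and Zhang \cite{shamir}. Our two-user example is a Lipschitz version of the pair of a quadratic and a linear loss in \cite{scaffold}, and our one-user example is that of \cite{drori}.

Section II fixes the model. Section III contains the counterexample and the corrected bound. Section IV treats the trade-off, Section V works out an instance of it, and Section VI concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation}

\subsection{Global and Local Updates}
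There are $N$ users. User $i$ holds a fraction $p_i=D_i/D$ of the data and has a differentiable loss $F_i:\mathbb{R}^n\to\mathbb{R}$. As in \cite{yan}, the global loss $F=\sum_i p_iF_i$ is assumed to have a minimizer $\w^*$. All users start from $\tilde\w_i(0)=\w(0)$. With learning rate $\eta>0$, the updates for $t\ge1$ are
\begin{align}
\w_i(t)&=\tilde\w_i(t-1)-\eta\nabla F_i(\tilde\w_i(t-1)),\\
\w(t)&=\sum_i p_i\w_i(t),\\
\tilde\w_i(t)&=\begin{cases}\w(t),&\text{if $\tau$ divides $t$},\\ \w_i(t),&\text{otherwise}.\end{cases}
\end{align}
Thus $\w(t)=\sum_ip_i\tilde\w_i(t)$ for every $t$. Training stops after $K$ aggregations, at time $T=K\tau$. We write
\begin{equation}
\theta(t)=F(\w(t))-F(\w^*),\qquad R=\|\w(0)-\w^*\|,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm.

\subsection{Problem Formulation}
The aim is to make $\theta(T)$ small subject to the delay and energy constraints (17a) and (17b) of \cite{yan}, which we take as given:
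\begin{align}
K(\alpha\tau^2+t_{cm})&\le t_{tot},\label{delay}\\
K(E_{tr}\tau+E_{cm})&\le E_{tot}.\label{energy}
\end{align}
Here $t_{cm}$ and $E_{cm}$ are the delay and energy of one aggregation, $E_{tr}$ is the energy of one local training, and $\alpha$ is the training delay coefficient.\footnote{In the notation of \cite{yan}, $\alpha$ is $NI_0/\mu+a$ in (17a) but $I_0N\mu+a$ in (19). Our results hold for any $\alpha>0$. Both expressions equal $2$, the value used in Section V, when $N=\mu=a=1$.} All these constants are positive, and we assume that $(\tau,K)=(1,1)$ is feasible.

\section{Convergence Analysis of FL}
We group the hypotheses of \cite{yan} according to whether the corrected bound needs them.

\textit{Assumption 1: Each $F_i$ is convex, $\nabla F_i$ is $\beta$-Lipschitz with $\beta>0$, and $\|\nabla F_i(\w)-\nabla F(\w)\|\le\delta_i$ for all $\w$.}

\textit{Assumption 2: Each $F_i$ is $\rho$-Lipschitz, $\|\nabla F(\w)\|\le\nabla F^*$ for all $\w$, and $\epsilon$ is a number with $0\le\epsilon\le\theta(T)$.}

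Under these assumptions, \cite[Theorem~3]{yan} claims that
\begin{equation}\label{claim}
\theta(T)\le\frac{\epsilon^2}{b_i(T)},
\end{equation}
where $b_i(T)=\rho\eta(\delta_i+\nabla F^*)-\tau+\rho\eta\nabla F^*T$.

For $s>0$, let $\phi_s$ be the Huber loss, defined by $\phi_s(0)=0$ and
\begin{equation}
\phi_s'(w)=\max\{-s,\min\{\beta w,s\}\}.
\end{equation}
It is nonnegative, convex and $s$-Lipschitz, and its derivative is $\beta$-Lipschitz.

\textit{Theorem 1: There is an instance of Assumptions 1 and 2, with $\eta=1/\beta$ and $b_i(T)>0$, in which \eqref{claim} fails for every $K\ge1$ and every admissible $\epsilon$.}

\textit{Proof:} Take $\beta=\eta=1$, $\tau=2$, $p_1=p_2=1/2$ and
\begin{equation}
F_1(w)=\phi_2(w-1),\qquad F_2(w)=\phi_1(w+4).
\end{equation}
Since $|F_1'|\le2$ and $|F_2'|\le1$, the assumptions hold with $\rho=2$ and $\delta_i=\nabla F^*=3/2$. Hence $b_i(T)=3T+4$. Starting from $w(0)=-1$, the two users move as
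\begin{equation*}
-1\to1\to1\qquad\text{and}\qquad -1\to-2\to-3,
\end{equation*}
so every aggregation returns $-1$. On $[-1,3]$ we have $F'(w)=w/2$. Therefore $w^*=0$ and $\theta(T)=1/4$, whereas $\epsilon\le1/4$ and $T\ge2$ give $\epsilon^2/b_i(T)\le1/160$. $\hfill\qedsymbol$

Because the gap in this example is constant, \eqref{claim} cannot be repaired by a constant factor, or by reading $\epsilon$ as some other quantity independent of $T$.

The proof in \cite{yan} fails in at least two places. First, the induction for its Theorem~2 has no base case, and at $t=0$ that theorem bounds a norm by $-\tau/\rho$. Second, its Appendix~D takes reciprocals in an inequality of the form $1/\theta(t)\ge1/\theta(T)-b/\epsilon^2$. This step requires a positive right-hand side, that is, $\theta(T)<\epsilon^2/b$, which is the conclusion being proved.

A valid bound must contain a term that does not decay with $T$. Define $\bar\delta^2=\sum_ip_i\delta_i^2$ and
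\begin{equation}
\Delta(\tau)=\frac{\beta\eta^2\bar\delta^2(\tau-1)^2}{2}.
\end{equation}
The analysis rests on the following inequality.

\textit{Lemma 1: Under Assumption 1 and $\eta\le1/\beta$, for all $t\ge0$ and $\uu\in\mathbb{R}^n$,}
\begin{multline}\label{step}
F(\w(t+1))-F(\uu)\\
\le\frac{\|\w(t)-\uu\|^2-\|\w(t+1)-\uu\|^2}{2\eta}+\Delta(\tau).
\end{multline}

\textit{Proof: See Appendix A.} $\hfill\qedsymbol$

\textit{Theorem 2: Under Assumption 1 and $\eta\le1/\beta$, the final model satisfies}
\begin{equation}\label{main}
F(\w(T))-F(\w^*)\le\frac{R^2}{2\eta T}+\Delta(\tau)(1+\ln T).
\end{equation}

\textit{Proof: See Appendix B.} $\hfill\qedsymbol$

If $\tau=1$ or $\bar\delta=0$, then \eqref{main} is the classical bound for gradient descent. For any fixed $\tau$, the choice $\eta=T^{-1/3}/\beta$ gives $\theta(T)=O(T^{-2/3}\ln T)$. Some restriction on $\eta$, absent from \cite{yan}, is unavoidable. Indeed, a single user with loss $\phi_s$ and $\eta=2/\beta$ can alternate between $s/\beta$ and $-s/\beta$ forever.

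Theorem 2 also shows that the failure of \eqref{claim} is not peculiar to our example.

\textit{Corollary 1: Fix any losses satisfying Assumptions 1 and 2 with $\rho\nabla F^*>0$, and fix $\w(0)$, $\tau$ and $\eta\le1/\beta$. For all sufficiently large $T$, \eqref{claim} fails for every admissible $\epsilon$ unless $\w(T)$ is an exact minimizer.}

\textit{Proof:} If $\theta(T)>0$ and $b_i(T)>0$, then \eqref{claim} and $0\le\epsilon\le\theta(T)$ imply $\theta(T)\ge b_i(T)$. But $b_i(T)$ grows linearly, while $\theta(T)=O(\ln T)$ by \eqref{main}. $\hfill\qedsymbol$

We next show that neither term of \eqref{main} can be dropped.

\textit{Theorem 3: Let $\beta,\eta>0$. The following instances of Assumptions 1 and 2 exist.}
\begin{enumerate}
\item \textit{For any $R>0$ and $T$, an instance with $\bar\delta=0$ and $\theta(T)=R^2/(4\eta T+2/\beta)$.}
\item \textit{For any $\bar\delta>0$ and $\tau\ge2$ with $\eta\beta(\tau-1)\le1$, an instance with $\theta(K\tau)\ge\Delta(\tau)/18$ for all $K$.}
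\end{enumerate}

\textit{Proof: See Appendix C.} $\hfill\qedsymbol$

Hence the first term of \eqref{main} is tight within a factor $3$ when $\eta\beta T\ge1$, and the second within a factor $18(1+\ln T)$ when $\eta\beta(\tau-1)\le1$. We do not determine whether the logarithm is necessary.

\section{Optimal Trade-off between Local and Global Updates}
The constraints \eqref{delay} and \eqref{energy} say exactly that $K\le\bar K(\tau)$, where
\begin{equation}\label{Kbar}
\bar K(\tau)=\min\Big\{\frac{t_{tot}}{\alpha\tau^2+t_{cm}},\frac{E_{tot}}{E_{tr}\tau+E_{cm}}\Big\}.
\end{equation}
Moreover, $\bar K(\tau)\ge1$ if and only if $\tau\le\bar\tau$, where
\begin{equation}
\bar\tau=\min\Big\{\sqrt{\frac{t_{tot}-t_{cm}}{\alpha}},\frac{E_{tot}-E_{cm}}{E_{tr}}\Big\}.
\end{equation}
Any objective that decreases in $K$ thus reduces to a function of $\tau\in[1,\bar\tau]$.

\subsection{Solution for the Original Objective}
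With $c=\rho\eta\nabla F^*>0$, the problem addressed by \cite[Theorem~4]{yan} is the following, in real variables:
\begin{equation}\label{prob}
\min_{\tau,K\ge1}\ \tau-cK\tau\qquad\text{s.t. }\eqref{delay},\ \eqref{energy}.
\end{equation}
It is well posed even though \eqref{claim}, from which it was derived, is false. Put
\begin{align}
I_1&=E_{tr}^2t_{tot}^2-4\alpha E_{tot}(t_{cm}E_{tot}-E_{cm}t_{tot}),\\
\tau_\pm&=\frac{E_{tr}t_{tot}\pm\sqrt{I_1}}{2\alpha E_{tot}},\\
\tau_e&=\frac{\sqrt{cE_{cm}E_{tot}}-E_{cm}}{E_{tr}},\\
\tau_d&=\bigg(\frac{\sqrt{c^2t_{tot}^2+8ct_{tot}t_{cm}}-ct_{tot}-2t_{cm}}{2\alpha}\bigg)^{1/2}.
\end{align}

\textit{Theorem 4: Among those of $1,\bar\tau,\tau_-,\tau_+,\tau_e,\tau_d$ that are real and lie in $[1,\bar\tau]$, let $\tau^*$ minimize $J(\tau)=\tau-c\tau\bar K(\tau)$. Then $(\tau^*,\bar K(\tau^*))$ solves \eqref{prob}.}

\textit{Proof: See Appendix D.} $\hfill\qedsymbol$

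The formula in \cite{yan} keeps only $\tau_e$ and $\tau_-$, and it does not test the schedule built from $\tau_e$ against \eqref{delay}. Section V shows that this changes the answer.

\subsection{Solution for the Corrected Bound}
A schedule with a guarantee on the loss is obtained by minimizing
\begin{equation}
\Psi(\tau,K)=\frac{R^2}{2\eta K\tau}+\Delta(\tau)\Big(1+\ln\frac{E_{tot}}{E_{tr}}\Big).
\end{equation}

\textit{Corollary 2: Let Assumption 1 hold and $\eta\le1/\beta$. Let $\hat\tau$ minimize $\Psi(\tau,\bar K(\tau))$ over the integers in $[1,\bar\tau]$, and let $\hat K=\lfloor\bar K(\hat\tau)\rfloor$. Then $(\hat\tau,\hat K)$ is feasible, and $\theta(\hat K\hat\tau)\le2\Psi(\tau,K)$ for every feasible pair of positive integers $(\tau,K)$.}

\textit{Proof:} Feasibility follows from $1\le\hat K\le\bar K(\hat\tau)$. By \eqref{energy}, $\hat K\hat\tau\le E_{tot}/E_{tr}$, so Theorem 2 gives $\theta(\hat K\hat\tau)\le\Psi(\hat\tau,\hat K)$. As $\hat K\ge\bar K(\hat\tau)/2$, this is at most $2\Psi(\hat\tau,\bar K(\hat\tau))\le2\Psi(\tau,\bar K(\tau))\le2\Psi(\tau,K)$. $\hfill\qedsymbol$

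By \eqref{Kbar}, $1/(\tau\bar K(\tau))$ is a maximum of two convex functions. Hence $\Psi(\tau,\bar K(\tau))$ is convex. Given $\beta$, $\bar\delta$ and $R$, one bisection before training finds $\hat\tau$, and nothing has to be solved at the individual aggregations.

\section{Numerical Results}
The following instance of \eqref{prob} is evaluated exactly. Take $c=E_{tr}=E_{cm}=1$, $\alpha=2$, $t_{cm}=E_{tot}=16$ and $t_{tot}=72$. Then $I_1=5184-23552<0$, and the rule of \cite[Theorem~4]{yan} returns $(\tau,K)=(3,4)$. This schedule has delay $4(18+16)=136>72$, so it is infeasible.

Table I lists the candidates of Theorem 4. The optimum is $(2,3)$, where only the delay constraint is active. This is the case discarded as Case 4 in \cite[Appendix~E]{yan}.

\begin{table}[!t]
\caption{Candidates of Theorem 4 in the example}
\centering
\begin{tabular}{cccc}
\hline
Candidate & $\tau$ & $\bar K(\tau)$ & $J(\tau)$\\
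\hline
$1$ & $1$ & $4$ & $-3$\\
$\tau_d$ & $2$ & $3$ & $-4$\\
$\tau_e$ & $3$ & $36/17$ & $-57/17$\\
$\bar\tau$ & $\sqrt{28}$ & $1$ & $0$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
We have shown that the main convergence theorem of \cite{yan} is false, because users with different losses can hold FedAvg at a non-optimal point indefinitely. Once a term for this effect is included and the learning rate is restricted, a closed-form bound for the final model follows by summing a one-step inequality. We have also corrected the closed-form schedule of \cite{yan} and given a schedule backed by the corrected bound. These findings concern the theory in \cite{yan}; we have not examined its experiments.

\appendices

\section{Proof of Lemma 1}
We use two textbook facts \cite[Theorem~2.1.5]{nesterov}. If $f$ is convex on $\mathbb{R}^n$ and $\nabla f$ is $\beta$-Lipschitz, then for all $\x,\y$,
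\begin{gather}
0\le f(\y)-f(\x)-\langle\nabla f(\x),\y-\x\rangle\le\tfrac\beta2\|\y-\x\|^2,\label{smooth}\\
\|\nabla f(\x)-\nabla f(\y)\|^2\le\beta\langle\nabla f(\x)-\nabla f(\y),\x-\y\rangle.\label{coco}
\end{gather}
Expanding the square and using \eqref{coco} shows that the map $\x\mapsto\x-\eta\nabla f(\x)$ does not increase distances when $\eta\le1/\beta$.

Write $\x_i=\tilde\w_i(t)$, $\x=\w(t)$, $\x^+=\w(t+1)$ and $V=\sum_ip_i\|\x-\x_i\|^2$. Since $\x=\sum_ip_i\x_i$, every $\y$ satisfies
\begin{equation}\label{var}
\sum_ip_i\|\y-\x_i\|^2=\|\y-\x\|^2+V.
\end{equation}

Let $t=k\tau+j$ with $0\le j\le\tau-1$. Put $\vv_0=\w(k\tau)$ and $\vv_{l+1}=\vv_l-\eta\nabla F(\vv_l)$. User $i$ also starts from $\vv_0$ at time $k\tau$. Its gradient step does not increase distances, and it maps $\vv_l$ to within $\eta\delta_i$ of $\vv_{l+1}$. By induction, $\|\x_i-\vv_j\|\le j\eta\delta_i$. Taking $\y=\vv_j$ in \eqref{var} gives $V\le j^2\eta^2\bar\delta^2$, and so $\beta V/2\le\Delta(\tau)$.

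Now apply \eqref{smooth} to $F_i$ at $\x_i$, using the upper bound for $\x^+$ and the lower bound for $\uu$:
\begin{equation*}
F_i(\x^+)-F_i(\uu)\le\langle\nabla F_i(\x_i),\x^+-\uu\rangle+\tfrac\beta2\|\x^+-\x_i\|^2.
\end{equation*}
Average over $i$ with weights $p_i$. By $\sum_ip_i\nabla F_i(\x_i)=(\x-\x^+)/\eta$, by \eqref{var} with $\y=\x^+$, and by $\beta\le1/\eta$, we obtain
\begin{multline*}
F(\x^+)-F(\uu)\\
\le\frac{2\langle\x-\x^+,\x^+-\uu\rangle+\|\x-\x^+\|^2}{2\eta}+\Delta(\tau).
\end{multline*}
The numerator equals $\|\x-\uu\|^2-\|\x^+-\uu\|^2$, which proves \eqref{step}.

\section{Proof of Theorem 2}
Following \cite{shamir}, let $S_m=\frac1m\sum_{t=T-m+1}^T\theta(t)$ be the mean of the last $m$ gaps. Averaging \eqref{step} over $t=0,\dots,T-1$ with $\uu=\w^*$ gives
\begin{equation*}
S_T\le\frac{R^2}{2\eta T}+\Delta(\tau).
\end{equation*}
For $1\le m<T$, averaging \eqref{step} over $t=T-m,\dots,T-1$ with $\uu=\w(T-m)$ gives $S_m\le\theta(T-m)+\Delta(\tau)$. Therefore
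\begin{align*}
(m+1)S_m&\le mS_m+\theta(T-m)+\Delta(\tau)\\
&=(m+1)S_{m+1}+\Delta(\tau).
\end{align*}
Dividing by $m+1$ and summing over $m$, we get
\begin{equation*}
\theta(T)=S_1\le S_T+\Delta(\tau)\sum_{m=2}^T\frac1m\le S_T+\Delta(\tau)\ln T,
\end{equation*}
which proves \eqref{main}.

\section{Proof of Theorem 3}
\textbf{Part 1.} Take one user with loss $\phi_s$, where $s=R/(2\eta T+1/\beta)$, and let $w(0)=R$. For $t\le T$ we have $R-\eta st\ge s/\beta$, so the gradient is always $s$ and $w(T)=s(\eta T+1/\beta)$. Hence
\begin{equation*}
\theta(T)=sw(T)-\frac{s^2}{2\beta}=\frac{R^2}{4\eta T+2/\beta}.
\end{equation*}

\textbf{Part 2.} Let $d=2\bar\delta/3$, $p_1=p_2=1/2$ and
\begin{align*}
F_1(w)&=\phi_{2d}(w-d/\beta),\\
F_2(w)&=\phi_d(w+2d/\beta+\eta d\tau).
\end{align*}
The assumptions hold with $\rho=2d$ and $\delta_i=\nabla F^*=\bar\delta$. On $[-d/\beta,3d/\beta]$ we have $F_1'(w)=\beta w-d$ and $F_2'(w)=d$. Thus $F'(w)=\beta w/2$ there, and $w^*=0$.

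Put $q=1-\eta\beta\in[0,1)$, with $q^0=1$. Using $1-q^j=\eta\beta\sum_{l<j}q^l$, define
\begin{equation*}
z=\frac{\eta\beta\tau}{1-q^\tau}-1
=\eta\beta\,\frac{\sum_{l=0}^{\tau-1}(\tau-1-l)q^l}{\sum_{l=0}^{\tau-1}q^l}.
\end{equation*}
The last fraction is a weighted mean of $\tau-1,\dots,0$ with nonincreasing weights. Hence $\eta\beta(\tau-1)/2\le z\le\eta\beta(\tau-1)\le1$.

Start from $w(0)=-zd/\beta$. User 1 stays in $[-d/\beta,d/\beta]$, and each step multiplies its distance to $d/\beta$ by $q$. In $\tau$ steps it moves right by $(1-q^\tau)(1+z)d/\beta=\eta d\tau$. User 2 has gradient $d$ on $[-d/\beta-\eta d\tau,\infty)$, so it moves left by $\eta d\tau$. Every aggregation therefore returns $w(0)$, and
\begin{equation*}
\theta(K\tau)=\frac{z^2d^2}{4\beta}\ge\frac{\beta\eta^2\bar\delta^2(\tau-1)^2}{36}=\frac{\Delta(\tau)}{18}.
\end{equation*}

\section{Proof of Theorem 4}
The objective of \eqref{prob} decreases in $K$, so it suffices to minimize the continuous function $J$ on $[1,\bar\tau]$. Let $\tau$ be a minimizer that is not an endpoint. If the two entries of \eqref{Kbar} are equal at $\tau$, then
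\begin{equation*}
\alpha E_{tot}\tau^2-E_{tr}t_{tot}\tau+t_{cm}E_{tot}-E_{cm}t_{tot}=0,
\end{equation*}
so $\tau\in\{\tau_-,\tau_+\}$. Otherwise $J$ is differentiable at $\tau$ and $J'(\tau)=0$. If the energy entry is the smaller one, this equation reads $(E_{tr}\tau+E_{cm})^2=cE_{cm}E_{tot}$, so $\tau=\tau_e$. If the delay entry is the smaller one, it reads $y^2+ct_{tot}y-2ct_{tot}t_{cm}=0$ with $y=\alpha\tau^2+t_{cm}>0$, so $\tau=\tau_d$. The list in Theorem 4 thus contains every minimizer.

\end{document}
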